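# How Many Decision Epochs Is a Historical Observation Worth? Harvesting with Small Data and Costly Batch Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biomanufacturer can guard against batch failure with two resources: data from earlier batches and measurements of the current one. We determine how one substitutes for the other in the Bayesian harvesting model of Wang, Xie, Martagan, Akcay and van Ravenstein, extended so that measurement times can be chosen. Suppose there are $J$ historical observations and $N$ decision epochs, and the failure penalty is $e^W$. As $W\to\infty$, uniformly in $N$ and $J$, the optimal reward approaches that of a continuously monitored batch with a single constraint. The time integral of the inverse squared standardized distance to the impurity limit may not exceed
$$\int_{J/W}^{(J+N)/W}\frac{dm}{m(e^{2/m}-1)}.$$
The same budget is optimal without a prior. It gives an exact exchange rate between data and epochs, and it shows that the number of epochs lost to model risk grows without bound as monitoring becomes denser. We also solve the problem for equally spaced epochs and for data that may be obsolete. When $N$ and $J$ are proportional to $W$, the expected reward of the plug-in policy tends to $-\infty$.

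## 1 Introduction

Protein and impurities grow together during fermentation. A later harvest yields more product, but the whole batch is lost if its impurity exceeds a regulatory limit. The operator sees the batch only when it is measured, and often has few earlier observations from which to predict what happens between measurements.

Wang et al. [1] formulate this problem as a Markov decision process (MDP) with Bayesian learning, and call the uncertainty about the growth parameters *model risk*. Their experiments vary the amount of historical data on a fixed measurement grid. A separate experiment varies the number of decision epochs when the parameters are known. We study the two resources together.

### 1.1 The Monitoring Problem: Trade-offs and Challenges

A measurement locates the batch relative to the impurity limit, and it also adds an observation of the growth rate. A historical observation does only the latter, but it is available from the start. This raises our main question: *(1) When failures are costly, how many decision epochs is one historical observation worth?*

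In [1, Proposition 1], model risk adds a fraction $1/J$ to the predictive variance. Failures, however, occur in the tail of the predictive distribution, where parameter uncertainty matters more. We therefore ask: *(2) Does frequent measurement make model risk negligible, and what happens if it is ignored?*

Finally, a change of equipment or raw materials can make old data irrelevant. *(3) What are historical data worth if they might be obsolete?*

### 1.2 Contributions

Our main result, Proposition 1, reduces the Bayesian MDP with a large penalty to a stopping problem with one explicit budget. It holds for all reward coefficients and all prior hyperparameters, uniformly in the numbers of epochs and observations. Proposition 2 shows that no other statistical method can safely obtain a larger budget.

Proposition 3 gives the exchange rate and the cumulative cost of model risk. Proposition 4 treats the equally spaced epochs of [1]. Proposition 5 proves that the gap between Bayesian and plug-in policies, observed numerically in [1], becomes unbounded in our setting. Proposition 6 answers question (3).

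## 2 Literature Review

The closest work is [1], which builds on harvesting models with known dynamics [2]. It proves that its myopic policy is consistent as the data grow. It does not quantify the optimal reward as a function of data, epochs and penalty. Two other streams are relevant.

The first concerns scarce observations of a diffusion with known volatility. Dupuis and Wang [3] find convergence rates for optimal stopping on a uniform grid. Bayraktar and Kravitz [4] allow a fixed number of adaptively timed observations in quickest detection and prove convergence to the continuous problem. Bartroff [5] optimizes multistage sampling up to a boundary crossing. Shortening steps near a boundary is an established technique for simulating exit times [6], and quantile-based inspection is known in reliability [7]. Our schedule uses both ideas.

The second stream studies the value of small samples. Russo et al. [8] find that logarithmically many observations can suffice in discounted stopping, and Besbes and Mouchtaki [9] give exact results for the newsvendor. The Student exponent used below is familiar from Gaussian bandits with unknown variance [10], and our prior-free bound uses a change of measure in the manner of Lai and Robbins [11]. The integral that we call exposure is Lamperti's clock [12], whose law is given by Yor [13]; see also [14].

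To our knowledge, the reduction to an exposure budget and the resulting exchange law are new.

## 3 Model

Section 3.1 describes growth, Section 3.2 describes learning, and Section 3.3 states the decision problem.

### 3.1 Fermentation Process Modeling

Given $\theta=(\mu_p,\sigma_p,\mu,\sigma)$, the protein and impurity amounts are
$$p_t=p_0e^{\mu_pt+\sigma_pZ'_t},\qquad i_t=i_0e^{\mu t+\sigma Z_t},$$
where $Z,Z'$ are independent standard Brownian motions. At integer times this is the growth model of [1]. The limits are $\bar P>p_0>0$ and $\bar I>i_0>0$. We call $x_t=\ln(\bar I/i_t)$ the *headroom*.

The history consists of $J$ pairs of unit-time growth rates. Given $\theta$, these are independent of one another and of the batch.

### 3.2 Bayesian Learning with Unequal Time Steps

The pairs $(\mu_p,\sigma_p^2)$ and $(\mu,\sigma^2)$ have independent proper normal-inverse-gamma priors. Let $(\alpha_*,\nu_*,\lambda_*,\beta_*)$ be the hyperparameters of the second pair. We write $P_\theta$ for the law given $\theta$ and $P$ for its prior average.

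An increment $\psi$ of $\ln i$ over a time $h$ gives the conjugate update
$$\nu'=\nu+h,\quad \alpha'=\frac{\nu\alpha+\psi}{\nu+h},\quad \lambda'=\lambda+\frac12,\quad \beta'=\beta+\frac{(\psi-\alpha h)^2}{2h(1+h/\nu)}.$$
Choosing $h$ from past data does not affect this update.

Let $(\alpha_k,\nu_k,\lambda_k,\beta_k)$ be the values after the history and $k$ measurements, the last at time $t_k$. Put $s_k^2=\beta_k/\lambda_k$ and $m_k=2\lambda_*+J+k$. The predictive probability that a measurement $h$ time units later shows $i\ge\bar I$ is
$$q_k(h)=S_{m_k}(z_k(h)),\qquad z_k(h)=\frac{x_{t_k}-\alpha_kh}{s_k\sqrt{h(1+h/\nu_k)}},\tag{1}$$
where $S_m$ is the upper tail of Student's distribution with $m$ degrees of freedom.

We use $J=\infty$ for perfect information. In that case $\alpha_k=\mu$, $s_k=\sigma$, $\nu_k=m_k=\infty$, and $S_\infty$ is the normal tail.

### 3.3 Markov Decision Process Model

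**Decision Epochs and Actions.** Start at $t_0=0$. At $t_k$, using the history and the measurements so far, the operator either harvests or chooses a step $h_k>0$ and measures $(p,i)$ at $t_{k+1}=t_k+h_k\le\bar T$. At most $N$ steps are allowed. A measurement with $i\ge\bar I$ ends the batch in failure, an event denoted by $F$. The final epoch is $T$.

Write $q_k=q_k(h_k)$ and $z_k=z_k(h_k)$. Sums over $k$ run over the steps actually taken, so that
$$P(F)=E\sum_kq_k.\tag{2}$$

**Reward.** Fix $c_1>0$, $c_0,c_2,c_u\ge0$ and a discount factor $\gamma\in(0,1]$. Define the bounded continuous process
$$G_t=\gamma^t\big[c_0+c_1(p_t\wedge\bar P)-c_2(i_t\wedge\bar I)\big]-c_u\int_0^t\gamma^s\,ds.$$
A successful batch earns $G_T$. On failure, the bracket is replaced by $-r_f$. The limit $\bar P$ caps the reward, but unlike [1] we do not force a harvest there.

**Value Function.** Let $V(N,J)$ be the supremum of the expected reward under $P$. We put $W=\ln r_f$ and let $W\to\infty$, keeping the prior and all other model constants fixed.

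## 4 Analysis

Section 4.1 identifies the limit problem, and Section 4.2 derives the value of data. Sections 4.3–4.5 consider equal spacing, plug-in estimates and obsolete data. All proofs are in the Appendix.

### 4.1 The Exposure Budget

Let $\tau_f$ be the first zero of $x$. Define the *exposure*
$$A_t=\int_0^t\frac{\sigma^2}{x_s^2}\,ds\quad(t<\tau_f),\qquad A_t=\infty\quad(t\ge\tau_f).$$
For $B\in[0,\infty]$, let
$$\tau_B=\bar T\wedge\inf\{t:A_t\ge B\},\qquad U_J(B)=\sup_{\tau\le\tau_B}E\,G_\tau .$$
The supremum is over stopping times of the usual filtration generated by the $J$ historical observations and the continuously observed batch. Continuous observation reveals $\sigma$, so $\tau_B$ is such a stopping time. This problem involves no epochs and no penalty. We write $U^\theta(B)$ for its value when $\theta$ is fixed and known.

For $w>0$, set
$$b_w(m)=\frac1{m(e^{2w/m}-1)},\qquad b=b_1,\qquad B(n,j)=\int_0^nb(j+v)\,dv.$$
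The function $b_w$ increases continuously from $b_w(0)=0$ to $b_w(\infty)=1/(2w)$. In particular, $B(n,\infty)=n/2$.

**Proposition 1.** *We have*
$$\lim_{W\to\infty}\ \sup_{N,J}\ \Big|V(N,J)-U_J\Big(B\Big(\frac NW,\frac JW\Big)\Big)\Big|=0.$$
*For a fixed known $\theta$ and $N/W\to n<\infty$, the optimal reward converges to $U^\theta(n/2)$.*

The formula has a short explanation. A step is affordable only if its failure probability is roughly $e^{-W}$ or less, which requires $z_k^2\gtrsim m_k(e^{2W/m_k}-1)$. The step then covers exposure close to $z_k^{-2}$, wherever the batch is. Adding these amounts gives $B$.

Data thus play two roles. They help to judge whether further growth is profitable, which is the subscript of $U_J$. This role is complete once $J\to\infty$, however slowly. They also rule out a dangerously large variance, which requires a sample size of order $\ln r_f$.

**Definition 1 (Student Schedule).** Put
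$$\bar z_k^2=m_k\big(e^{2(W+2\ln W)/m_k}-1\big),$$
interpreted as its limit when $m_k=\infty$. Take the longest step $h_k\le\bar T-t_k$ such that $z_k(h)\ge\bar z_k$ for all $0<h\le h_k$.

The step is positive because $z_k(0+)=\infty$. The next result shows that the budget does not come from the choice of a conjugate prior. Call a sequence of policies *safe* if $P_\theta(F)\le r_f^{-1+o(1)}$ for every $\theta$.

**Proposition 2.** *Let $N/W\to n<\infty$ and $J/W\to j<\infty$.*

*(i) Every safe sequence satisfies $P_\theta(A_T>B(n,j)+\eta)\to0$ for all $\theta$ and $\eta>0$.*

*(ii) The Student schedule, run until the epochs or the time are used up, is safe. It satisfies $T\to\tau_{B(n,j)}$ in $P_\theta$-probability for every $\theta$.*

Hence one schedule asymptotically keeps the batch running as long as any safe policy can, on the same sample path. Spending epochs purely on learning cannot improve on it.

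### 4.2 The Value of Historical Data

With perfect information, $2BW$ epochs buy the budget $B$. The number of epochs lost to model risk is therefore $(n-2B(n,j))W$. Let $d(j)=j-2B(j,0)$, and let $\gamma_E$ be Euler's constant.

**Proposition 3.** *Let $0\le j<\infty$.*

*(i) For $n>0$, the marginal number of epochs replaced by one historical observation is*
$$\frac{\partial_jB}{\partial_nB}=1-\frac{b(j)}{b(j+n)}.$$

*(ii) As $n\to\infty$,*
$$n-2B(n,j)=\ln(\pi n)-\gamma_E-d(j)+o(1).$$

*(iii) Suppose $\gamma=1$, $c_2=c_u=0$ and $\mu_p+\sigma_p^2/2>0$. Then, as $n\to\infty$,*
$$\frac{U^\theta(\infty)-U^\theta(B(n,j))}{U^\theta(\infty)-U^\theta(n/2)}\sim\big(\pi n\,e^{-\gamma_E-d(j)}\big)^{1/16}.$$

The first historical observations are each worth a full epoch, and their worth tends to zero as $j\to\infty$. Dense monitoring does not repay the cost of model risk, since the number of lost epochs grows logarithmically. In (iii), both losses relative to continuous monitoring tend to zero, but the loss under model risk is larger by an unbounded factor.

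### 4.3 Equally Spaced Decision Epochs

Let $V^{\rm eq}(N,J)$ be the optimal reward when every step has length $\bar T/N$. Define
$$\tau^{\rm eq}=\bar T\wedge\inf\big\{t:\ n\,b(j+nt/\bar T)\,x_t^2\le\sigma^2\bar T\big\}.$$

**Proposition 4.** *Let $N/W\to n\in(0,\infty)$ and $J/W\to j<\infty$. Then*
$$V^{\rm eq}(N,J)\to\sup_{\tau\le\tau^{\rm eq}}E\,G_\tau,$$
*where the stopping times may use $\theta$. If $j=0$, the limit is $G_0$.*

Equal spacing replaces the budget by a guard band below the impurity limit, which narrows as measurements accumulate. If $J=o(\ln r_f)$, even the first step is unaffordable. With freely timed epochs, the same operator has the positive budget $B(n,0)$.

### 4.4 Ignoring Model Risk

Take a measurable family of $N$-epoch policies, indexed by $\theta$, each within $o(1)$ of optimal when that $\theta$ is known. The *plug-in policy* uses the member indexed by the maximum likelihood estimate $\hat\theta$ from the history. This is the counterpart of "RL ignoring MR" in [1].

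**Proposition 5.** *Let $N/W\to n\in(0,\infty)$ and $J/W\to j\in(0,\infty)$. There is $c>0$ such that the plug-in policy has expected reward at most $-r_f^{\,c}$ for all large $r_f$.*

This happens although $\hat\theta$ is consistent. It holds even if $j$ is so large that the Bayesian policy comes arbitrarily close to the perfect-information reward.

### 4.5 Historical Data That May Be Obsolete

Fix $\delta\in(0,1)$. Suppose that, with probability $r_f^{-\delta}$ and unknown to the operator, the batch has parameters drawn afresh from the prior. Let $V^\delta(N,J)$ be the optimal reward in this model.

**Proposition 6.** *Let $N/W\to n<\infty$ and $J/W\to j\in(0,\infty)$. Then $V^\delta(N,J)\to U_\infty(B_\delta)$, where*
$$B_\delta=\int_0^n\min\{b(j+v),\,b_{1-\delta}(v)\}\,dv.$$

For small $v$ the second term is the minimum, so more history does not lengthen the early steps. Once $b(j)\ge b_{1-\delta}(n)$, further history adds nothing to the budget. Moreover, $B_\delta\to B(n,0)$ as $\delta\downarrow0$. A doubt whose probability tends to zero can thus remove almost all of the protection that historical data provide.

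## 5 Numerical Analysis

Table 1 reports $2B(n,j)/n$, the fraction of the perfect-information budget that remains under model risk. The entries evaluate the limit formula. They are not simulations at a finite penalty.

**Table 1.** Fraction of the perfect-information budget retained.

| | $j=0$ | $j=1$ | $j=4$ | $j=10$ |
|---|---|---|---|---|
| $n=1$ | 0.11 | 0.47 | 0.79 | 0.91 |
| $n=4$ | 0.49 | 0.66 | 0.84 | 0.92 |
| $n=10$ | 0.71 | 0.79 | 0.88 | 0.93 |

When $N$ and $J$ both equal $\ln r_f$, more than half of the budget is lost, even though the variance ratio $1/J$ tends to zero. For protection against failure, a data set should be judged by $J/\ln r_f$.

## 6 Conclusions

When failures are costly, historical data and decision epochs protect a batch through one explicit exposure budget. A schedule based on the Student predictive distribution attains it, and no safe policy exceeds it.

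The results are asymptotic in $\ln r_f$, and we give no error bound at the moderate penalties of the case study in [1]. They also rely on exact measurements and on Brownian growth at short time scales. Measurement noise and a minimum time between assays are natural extensions.

## Appendix: Proofs

Constants $C$ do not depend on $W$. The expected reward $\rho$ of any policy satisfies
$$EG_T-(r_f+C)P(F)\le\rho\le EG_T-(\gamma^{\bar T}r_f-C)P(F).\tag{3}$$
Harvesting at once earns $G_0$. For large $W$, every policy within 1 of optimal therefore has $P(F)\le Ce^{-W}$ and $\rho\le EG_T$.

We also use the bounds
$$\frac{(1+z^2/m)^{-m/2}}{2(m+1)}\le S_m(z)\le\frac{(1+z^2/m)^{-m/2}}2\qquad(z\ge0,\ m>0).\tag{4}$$
To see them, put $y=(1+z^2/m)^{-1}$. Then
$$2S_m(z)=\frac{y^{m/2}}{\mathrm{Beta}(m/2,1/2)}\int_0^1v^{m/2-1}(1-yv)^{-1/2}dv.$$
The integral lies between $2/m$ and $\mathrm{Beta}(m/2,1/2)$. Finally,
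$$m\,\mathrm{Beta}(m/2,1/2)=(m+1)\,\mathrm{Beta}(m/2+1,1/2)\le2(m+1).$$

### Auxiliary Results

Call a stopping rule *simple* if it measures and stops only at finitely many deterministic times, and decides by finitely many threshold comparisons of measurements and historical observations.

**Lemma 1.**

*(a) The functions $U_J$, $J\le\infty$, are equicontinuous on $[0,\infty]$.*

*(b) Every stopping time $\tau\le\bar T$ is a limit in probability of simple rules that use no additional history.*

*(c) $U_J(B)\to U_\infty(B)$ as $J\to\infty$.*

*Parts (a) and (b) also hold for a fixed known $\theta$.*

*Proof.* The exposure is continuous and strictly increasing before $\tau_f$. It tends to infinity at a finite $\tau_f$, since otherwise Itô's formula would give $\ln x_t$ a finite limit. Thus $B\mapsto\tau_B$ is continuous on $[0,\infty]$. For $B<B'$, replacing $\tau$ by $\tau\wedge\tau_B$ gives
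$$0\le U_J(B')-U_J(B)\le E\sup_{\tau_B\le t\le\tau_{B'}}|G_t-G_{\tau_B}|.$$
The right side does not depend on $J$, and bounded convergence proves (a).

For (b), take a fine finite grid. For each grid time $s$, the event $\{\tau<s\}$ is determined, up to null sets, by the history and the path on $[0,s]$. It can therefore be approximated in probability by a finite Boolean combination of threshold events for these variables. Stop at the first $s$ whose approximating event occurs, or at $\bar T$ if none does.

For (c), approximate $\tau\le\tau_B$ by a simple rule $\tilde\tau$. Then $\tilde\tau\wedge\tau_B$ is admissible for all large $J$ and is close to $\tau$. ∎

In Lemmas 2 and 3, $N/W\to n<\infty$, and either $J/W\to j<\infty$ or $J=j=\infty$. The symbols $O_P$ and $o_P$ are uniform over steps, policies and $\theta$ in compact sets. The statements hence hold both under $P_\theta$ and under $P$.

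**Lemma 2.** *We have $|\alpha_k|+1/s_k=O_P(1)$. For steps with $J+k\ge\sqrt W$, we have $s_k=\sigma+o_P(1)$.*

*Proof.* Only finite $J$ needs proof. Standardize each historical or batch increment $\psi$ of length $h$ as $(\psi-\mu h)/(\sigma\sqrt h)$. By the strong Markov property, the resulting variables $\xi_1,\xi_2,\dots$ are independent standard normals; extend the sequence independently after the harvest. Completing the square gives
$$\nu_k(\alpha_k-\mu)=\nu_*(\alpha_*-\mu)+\sigma\sum_{l\le J}\xi_l+\sigma Z_{t_k},$$
$$m_ks_k^2=2\beta_*+\nu_*(\mu-\alpha_*)^2+\sigma^2\sum_{l\le J+k}\xi_l^2-\nu_k(\alpha_k-\mu)^2.$$
Since $\nu_k\ge\nu_*+J$ and $t_k\le\bar T$, the first identity shows that $\nu_k(\alpha_k-\mu)^2=O_P(1)$. The second identity and the strong law show that $s_k\to\sigma$ in probability, uniformly over $J+k\ge\ell$, as $\ell\to\infty$. For $J+k<\ell$, use $s_k^2\ge2\beta_*/m_k$. ∎

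Put $a_k=\sigma^2h_k/x_{t_k}^2$. Let $\mathcal E_w$ be the event that every step has $q_k\le e^{-wW}$.

**Lemma 3.**

*(a) On the event $\{\max_ka_k\le C/W\}$, we have $x_s/x_{t_k}=1+o_P(1)$ throughout each step, and*
$$A_T=\sum_ka_k+o_P(1).$$

*(b) For fixed $w>0$, on $\mathcal E_w$,*
$$Wa_k=W/z_k^2+o_P(1)\le b_w(j+k/W)+o_P(1).$$

*Proof.* (a) Let $M_k=h_k^{-1/2}\sup_{t_k\le s\le t_{k+1}}|Z_s-Z_{t_k}|$. These variables have Gaussian tails, so $\max_kM_k=O_P(\sqrt{\ln W})$. During step $k$,
$$|x_s/x_{t_k}-1|\le\sqrt{a_k}\,M_k+|\mu|x_{t_k}a_k/\sigma^2=o_P(1).$$
The step therefore adds exposure $a_k(1+o_P(1))$, and $\sum_ka_k$ is bounded.

(b) For large $W$ we have $z_k>0$. If $j<\infty$, then $m_k=O(W)$, and (4) gives
$$W/z_k^2\le b_{w-o(1)}(m_k/W)=b_w(j+k/W)+o(1).$$
For $J=\infty$, the normal tail gives the same bound. In particular, $1/z_k=O(W^{-1/2})$.

By (1) and Lemma 2,
$$h_k\le\frac{(x_{t_k}+|\alpha_k|\bar T)^2}{s_k^2z_k^2}=O_P(1/W).$$
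Substituting back into (1) gives $x_{t_k}=(1+o_P(1))z_ks_k\sqrt{h_k}$. Hence
$$Wa_k=(1+o_P(1))\,\frac{\sigma^2}{s_k^2}\,\frac W{z_k^2}.$$
If $J+k\ge\sqrt W$, Lemma 2 finishes the proof. Otherwise $m_k/W=o(1)$, so $W/z_k^2=o(1)$. Since $1/s_k=O_P(1)$, also $Wa_k=o_P(1)$. ∎

**Lemma 4.** *Let $N+J=O(W)$, and let $\theta,\theta'$ lie in a fixed compact set with $|\theta-\theta'|\le\eta$. For every event $D$ determined by the history and the measurements,*
$$P_{\theta'}(D)\ge e^{-C\eta W}\big(P_\theta(D)-e^{-2W}\big).$$
*The same holds conditionally on any history when only the batch parameter is changed.*

*Proof.* The likelihood ratio factorizes over the observed protein and impurity increments. An increment with standardized value $\xi$ under $\theta$ contributes at least $-C\eta(1+\xi^2)$ to its logarithm. There are $O(W)$ increments. By a chi-square tail bound, their squared standardized values sum to at most $CW$, except with probability $e^{-2W}$. ∎

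### Proof of Proposition 1

It suffices to consider sequences along which $N/W\to n\in[0,\infty]$, $J/W\to j\in[0,\infty]$, and $J$ is constant or tends to infinity. Let $J_\infty$ be the limit of $J$, and put $B=B(n,j)$. By Lemma 1, we must show that $V(N,J)\to U_{J_\infty}(B)$. We first work in the setting of Lemma 3.

*Upper bound.* Take policies within $o(1)$ of optimal. For $w<1$, (2) and Markov's inequality give
$$P(\mathcal E_w^c)\le Ce^{-(1-w)W}\to0.$$
Lemma 3 then gives $A_T\le\int_0^nb_w(j+v)\,dv+o_P(1)$. Taking $w$ close to 1 shows that $P(T>\tau_{B+\eta})\to0$ for every $\eta>0$. Since $T$ is a stopping time of the continuous filtration,
$$\rho\le EG_{T\wedge\tau_{B+\eta}}+o(1)\le U_{J_\infty}(B+\eta)+o(1).$$
Let $\eta\downarrow0$.

*Lower bound.* Fix $\tau\le\tau_B$ admissible for $U_{J_\infty}(B)$, and a simple rule $\tilde\tau$ approximating it. Follow the Student schedule, but shorten any step that would pass a time used by $\tilde\tau$. Harvest at $\tilde\tau$, or earlier if the epochs run out.

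By (4), every step has $q_k\le e^{-W}W^{-2}$. Thus $r_fP(F)\to0$ by (2), and $\rho=EG_T+o(1)$ by (3).

All but a bounded number of steps have $z_k=\bar z_k$, and
$$W/\bar z_k^2=b(j+k/W)+o(1).$$
If all $N$ steps are taken, Lemma 3 gives $A_T=B+o_P(1)$. For each $\eta>0$, with probability tending to one,
$$\tilde\tau\wedge\tau_{(B-\eta)^+}\le T\le\tilde\tau .$$
Since $\tau\le\tau_B$, this implies
$$|T-\tau|\le|\tilde\tau-\tau|+\tau_B-\tau_{(B-\eta)^+}.$$
Let $W\to\infty$, then $\eta\downarrow0$ and $\tilde\tau\to\tau$. As $G$ is bounded and continuous, $\liminf V(N,J)\ge EG_\tau$.

Both arguments apply unchanged to a fixed known $\theta$.

*The remaining cases.* The value $V$ is nondecreasing in $N$ and $J$. If $n$ or $j$ is infinite, the lower bound follows by discarding epochs or data and applying Lemma 1. If $j=\infty$ and $n<\infty$, the upper bound follows from $V(N,J)\le V(N,\infty)$.

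Finally, let $n=\infty$. On $\{\tau_f\le T\}$, the end of the current step is already known at time $\tau_f$. The strong Markov property gives
$$P_\theta(F)\ge S_\infty\big(|\mu|\sqrt{\bar T}/\sigma\big)\,P_\theta(\tau_f\le T).$$
The first factor is positive for every $\theta$, so $P(F)\to0$ implies $P(\tau_f\le T)\to0$. Hence $\limsup V(N,J)\le U_{J_\infty}(\infty)$. ∎

### Proof of Proposition 2

(i) Fix $\theta$ and $\eta>0$. Partition $[0,j+n+1]$ into finitely many intervals on each of which $b$ varies by less than $\eta$. Consider one interval, with right endpoint $m>0$. Let $D$ be the event that some step has $(J+k)/W$ in this interval and $Wa_k>b(m)+\eta$.

Obtain $\theta'$ from $\theta$ by multiplying $\sigma$ by $\kappa=e^{1/m}$, and put
$$\Delta=\ln\kappa-\tfrac12(1-\kappa^{-2})\ge0.$$
Under $P_\theta$, the log-likelihood ratio of the data available at $t_k$ is
$$-(J+k)\ln\kappa+\frac{1-\kappa^{-2}}2\sum_{l\le J+k}\xi_l^2=-(J+k)\Delta+o_P(W),$$
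uniformly in $k$. At the first step that witnesses $D$, it is at least $-m\Delta W-o_P(W)$. Under $\theta'$, this step fails with conditional probability at least
$$S_\infty\Big(\frac1{\kappa\sqrt{a_k}}+\frac{|\mu|\sqrt{\bar T}}{\kappa\sigma}\Big)\ge\exp\Big(-\frac{(1+o(1))W}{2\kappa^2(b(m)+\eta)}\Big).$$
Direct substitution gives
$$m\Delta+\frac1{2\kappa^2b(m)}=1.$$
Consequently $P_{\theta'}(F)\ge e^{-(1-c)W}(P_\theta(D)-o(1))$ for some $c>0$. Safety at $\theta'$ forces $P_\theta(D)\to0$.

With probability tending to one, all steps therefore satisfy $Wa_k\le b((J+k)/W)+2\eta$. Apply Lemma 3(a) and let $\eta\downarrow0$.

(ii) The schedule has $P(F)\le Ne^{-W}W^{-2}$. Average Lemma 4 over the $\eta$-ball around $\theta$, which has positive prior mass. This gives
$$P_\theta(F)\le e^{-2W}+C_\eta e^{-(1-C\eta)W}.$$
Since $\eta$ is arbitrary, the schedule is safe. By Lemma 3, $A_T\le B(n,j)+o_P(1)$, with equality if the epochs run out. Hence $T\to\tau_{B(n,j)}$ in probability. ∎

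### Proof of Proposition 3

(i) We have $\partial_nB=b(j+n)$ and $\partial_jB=b(j+n)-b(j)$.

(ii) A change of variables gives $B(m,0)=H(2/m)$, where
$$H(u)=\int_u^\infty\frac{dv}{v(e^v-1)}.$$
The Mellin transform of $H$ is $\Gamma(s)\zeta(s)/s$ for $\operatorname{Re}s>1$. Move the inversion contour to $\operatorname{Re}s=-1/2$, which the exponential decay of $\Gamma$ permits. The poles at $1$ and $0$ give
$$H(u)=\frac1u+\frac{\ln u+\gamma_E-\ln2\pi}2+O(\sqrt u).$$
Thus $2B(m,0)=m-\ln(\pi m)+\gamma_E+o(1)$. Now use $B(n,j)=B(n+j,0)-B(j,0)$.

(iii) Here $G$ is a submartingale until $p$ reaches $\bar P$, at which time it attains its largest possible value. It is optimal to stop at that time or at $\tau_B$, whichever is first. By Itô's formula and independence,
$$U^\theta(\infty)-U^\theta(B)=\int_0^{\bar T}\omega(t)\,P_\theta(B\le A_t<\infty)\,dt,\tag{5}$$
where $\omega(t)=c_1(\mu_p+\sigma_p^2/2)\,E_\theta[p_t;\ \max_{s\le t}p_s<\bar P]$ is positive and bounded.

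We use the Hartman–Watson law in the following form [13, 14]. Let $X$ be a standard Brownian motion started at $X_0>0$. On the event that it has not hit zero by time $t$, the pair $(X_t,\int_0^tX_u^{-2}du)$ has density
$$\frac{\sqrt{X_0y}}t\,e^{-(X_0^2+y^2)/(2t)}\,e^{-s/8}\,\Theta(X_0y/t,s)$$
at $(y,s)$, where
$$\Theta(r,s)=\frac{re^{\pi^2/(2s)}}{\sqrt{2\pi^3s}}\int_0^\infty e^{-u^2/(2s)-r\cosh u}\sinh u\,\sin\frac{\pi u}s\,du .$$
For $X=x/\sigma$, which has drift $v=-\mu/\sigma$, the density acquires the factor $e^{v(y-X_0)-v^2t/2}$.

Integration by parts gives
$$r\int_0^\infty u\sinh u\,e^{-r\cosh u}\,du=K_0(r),$$
the modified Bessel function. Since $|\sin(\pi u/s)|\le\pi u/s$, the quantity $\sqrt{2\pi s^3}\,\Theta(r,s)$ is at most $e^{\pi^2/(2s)}K_0(r)$ and tends to $K_0(r)$ as $s\to\infty$.

The function $K_0$ is decreasing and has only a logarithmic singularity at zero. The Gaussian factor therefore makes this bound integrable over $y>0$ and $0<t\le\bar T$. Dominated convergence in (5) yields
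$$U^\theta(\infty)-U^\theta(B)\sim C_\theta B^{-3/2}e^{-B/8},\qquad C_\theta>0.$$
Part (ii) completes the proof. ∎

### Proof of Proposition 4

For real $\eta$, let $\tau(\eta)$ be the first time, capped at $\bar T$, at which
$$\frac{\sigma^2\bar T}{nx_t^2}\ge b(j+nt/\bar T)+\eta.$$
Then $\tau(\eta)\to\tau^{\rm eq}$ almost surely as $\eta\to0$. For $j>0$, this follows from path continuity and the fact that Brownian motion crosses a smooth curve immediately after meeting it. For $j=0$, we have $\tau(\eta)=0$ for all sufficiently small $|\eta|$.

Take nearly optimal equally spaced policies. As before, $P(\mathcal E_w)\to1$ for every $w<1$. Since $a_k=\sigma^2\bar T/(Nx_{t_k}^2)$, Lemma 3 gives $P(T>\tau(\eta))\to0$ for each $\eta>0$. This proves the upper bound and settles the case $j=0$.

For $j>0$, approximate $\tau\le\tau^{\rm eq}$ by a simple rule. Move each of its times up to the grid. Its threshold comparisons are unchanged with probability tending to one, because paths are continuous and measurements have atomless laws. Follow this rule, but harvest earlier at any epoch with $z_k(\bar T/N)<\bar z_k$. Then $r_fP(F)\to0$.

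Before $\tau(-\eta)$, the headroom is bounded away from zero. There, (1) and Lemma 2 give $z_k(\bar T/N)>0$ and
$$\frac W{z_k(\bar T/N)^2}=\frac{\sigma^2\bar T}{nx_{t_k}^2}+o_P(1)<\frac W{\bar z_k^2},$$
with probability tending to one. Thus no early harvest occurs before $\tau(-\eta)$. Conclude as in the lower bound of Proposition 1. ∎

### Proof of Proposition 5

*Step 1: Additional budget has positive value.* Choose a compact ball $\mathcal K$ of parameters on which $\mu_p$ is so large that the drift of $G$ is at least 1 whenever $p_0/2<p<\bar P$, $i<\bar I$ and $t\le\bar T$. Let $\tau_p$ be the exit time of $p$ from $(p_0/2,\bar P)$. Fix $B'$ with $B(n,j)<B'<n/2$.

For $\theta\in\mathcal K$, replace any $\tau\le\tau_{B'}$ by $\tau\vee(\tau_p\wedge\tau_{n/2})$. This gains at least
$$E_\theta[\tau_p\wedge\tau_{n/2}-\tau_p\wedge\tau_{B'}],$$
which is positive because $P_\theta(\tau_f<\tau_p\wedge\bar T)>0$. Hence $U^\theta(n/2)>U^\theta(B')$.

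Every policy has $E_\theta G_T\le U^\theta(B')+CP_\theta(A_T>B')$. By Proposition 1, the policy indexed by $\theta$ must therefore satisfy
$$\liminf P_\theta(A_T>B')>0\qquad(\theta\in\mathcal K).\tag{6}$$

*Step 2: The plug-in policy takes an unaffordable step.* Let $\hat P$ generate $\theta$ and the history as $P$ does, but run the batch with parameter $\hat\theta$. Under $\hat P$, compute exposure with $\hat\sigma$.

For each coordinate, the estimate has the form $(\mu+\sigma\xi/\sqrt J,\ \sigma\sqrt{\chi^2_{J-1}/J})$. This is the image of $(\mu,\sigma)$ under an independent random linear map that tends to the identity. Invertible linear maps act continuously on $L^1$, so the law of $\hat\theta$ tends to the prior in total variation. Fatou's lemma and (6) give
$$\liminf\hat P(\hat\theta\in\mathcal K,\ A_T>B')>0.$$

Lemmas 2 and 3 hold under $\hat P$ with $\hat\theta$ in place of $\theta$. Indeed, the historical increments standardized by $\hat\theta$ have sum $0$ and sum of squares $J$, so the same proofs apply. Choose $w<1$ with $\int_0^nb_w(j+v)\,dv<B'$. Lemma 3 then implies
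$$\liminf\hat P(\hat\theta\in\mathcal K,\ \mathcal E_w^c)>0.$$

*Step 3: Return to the true law.* Since $\hat\theta-\theta\to0$ in probability, the conditional form of Lemma 4 gives $P(\mathcal E_w^c)\ge e^{-o(W)}$. By (2), $P(F)\ge e^{-wW-o(W)}$. Now (3) gives $\rho\le C-r_f^{1-w-o(1)}$. ∎

### Proof of Proposition 6

Let $P_1$ be the original law and $P_2$ the law with fresh batch parameters. Let $q'_k$ be (1) computed without the history. Then
$$P_1(F)=E_1\sum_kq_k,\qquad P_2(F)=E_2\sum_kq'_k.$$
The expectation of $G_T$ under the mixture is $E_1G_T+o(1)$. Under $P_1$, Lemmas 2 and 3 apply to the primed quantities with $j=0$, as is seen by conditioning on $\theta$ and the history.

*Upper bound.* By (3), nearly optimal policies have $P_1(F)\le Ce^{-W}$ and $P_2(F)\le Ce^{-(1-\delta)W}$. As before, $P_1(\mathcal E_w)\to1$ for $w<1$.

For $0<w'<1-\delta$, let $D$ be the event that some $q'_k$ exceeds $e^{-w'W}$. Then $P_2(D)\le Ce^{-(1-\delta-w')W}$. Fix a compact set $\mathcal K$. Given $\theta\in\mathcal K$, the fresh parameter is within $\eta$ of $\theta$ with probability at least some $c_\eta>0$. Lemma 4 gives
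$$P_2(D)\ge c_\eta e^{-C\eta W}\big(P_1(D,\ \theta\in\mathcal K)-e^{-2W}\big).$$
Taking $\eta$ small shows that $P_1(D,\ \theta\in\mathcal K)\to0$. Since $\mathcal K$ is arbitrary, $P_1(D)\to0$.

Apply Lemma 3 to both predictive distributions, and let $w\uparrow1$ and $w'\uparrow1-\delta$. We obtain $A_T\le B_\delta+o_P(1)$ under $P_1$, and the upper bound follows as in Proposition 1.

*Lower bound.* At each epoch take the shorter of two steps. The first is the Student step. The second is the Student step computed without the history, with $W+2\ln W$ replaced by $(1-\delta)W+2\ln W$. The failure probability under the mixture is at most $2Ne^{-W}W^{-2}=o(1/r_f)$.

Both constraints hold at every step, and one of them binds unless the step is shortened to meet a fixed time. For the unshortened steps, Lemma 3 gives
$$Wa_k=\min\{b(j+k/W),\,b_{1-\delta}(k/W)\}+o_P(1).$$
The lower-bound argument of Proposition 1 now applies with $B_\delta$ in place of $B$. ∎
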